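\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.8in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bbS}{\mathbb S}
\newcommand{\mcC}{\mathcal C}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcK}{\mathcal K}
\newcommand{\mcL}{\mathcal L}
\newcommand{\mcM}{\mathcal M}
\newcommand{\mcN}{\mathcal N}
\newcommand{\mcQ}{\mathcal Q}
\newcommand{\ett}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\pr}{pr}
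\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Non-unique Blow-ups and Spiralling Intervention Regions in High-dimensional Games of Impulse Versus Continuous Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the shape of the intervention region in zero-sum stochastic differential games of impulse versus continuous control. When the continuous player controls the volatility, the model for this region is the obstacle problem for a concave Bellman operator. We prove that blow-ups in this problem need not be unique. In every sufficiently high dimension we construct a $C^{1,1}$ solution whose blow-ups at one free boundary point form a circle, and none of them is homogeneous. The operator is the minimum of three elliptic operators with constant coefficients, and the running cost is constant. The contact set winds around the point as a logarithmic spiral and has no density there: its lower and upper densities can be brought arbitrarily close to $0$ and $1$ by increasing the dimension. In particular, the operators we construct admit no monotonicity formula of Weiss type.

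Taking this solution as terminal reward, we obtain a game that has a value and whose intervention region is the spiral, throughout a time interval on which all coefficients are constant and the noise is non-degenerate.
\end{abstract}

% ----------------------------------------------------------------
\section{Introduction}

Since the work of Bensoussan and Lions~\cite{BL}, solving an impulse control problem has meant two things: characterizing the value function, and describing the region where it is optimal to intervene. For zero-sum stochastic differential games in the framework of Fleming and Souganidis~\cite{FS89}, the first task is by now well understood. Cosso~\cite{Cosso} treated two impulse players, while Bayraktar, Cosso and Pham~\cite{BCP} and Azimzadeh~\cite{Azim} let a switching or impulse player face a continuously acting opponent. For the latter game, with state dependent intervention costs and a recursive payoff, Perninge~\cite{Perninge} proved that the upper and lower values both equal the unique viscosity solution $V$ of polynomial growth to
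\begin{align}\label{eq:qvi}
 \min\big\{v-\mcM v,\,-v_t-\inf_{\alpha}H(t,x,v,Dv,D^2v,\alpha)\big\}=0,\qquad v(T,\cdot)=\psi.
\end{align}
Here $H$ is the generator of the controlled diffusion plus the running reward, and $\mcM v(t,x):=\sup_b\{v(t,\Gamma(t,x,b))-\ell(t,x,b)\}$, where $\Gamma$ is the state after an impulse and $\ell$ is its cost. We take up the second task, which concerns the geometry of the intervention region $\{V=\mcM V\}$.

In the simplest case an impulse resets the state to a fixed point at a fixed cost, waiting costs one unit per unit of time, and the opponent chooses the covariance $2a_\alpha$ of the noise. If $V$ is stationary, then $u:=V-\mcM V$ solves the obstacle problem
\begin{align}\label{eq:obst}
 u\geq 0,\qquad F(D^2u)=\ett_{[u>0]},\qquad\text{where } F(X):=\inf_\alpha\Tr[a_\alpha X].
\end{align}
The shape of the contact set $\{u=0\}$ near a free boundary point, say $0$, is read off from the \emph{blow-ups} of $u$. These are the locally uniform limits of $u_r:=r^{-2}u(r\,\cdot)$ along sequences $r\to0$.

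For linear $F$, Caffarelli~\cite{Caf77,Caf98} showed that the blow-up is unique and is either a half-space solution or a quadratic polynomial. The contact set thus has density $1/2$ or $0$. Homogeneity and uniqueness of blow-ups can also be obtained from the monotonicity formulas of Weiss~\cite{Weiss} and Monneau~\cite{Monneau}. For convex $F$, which corresponds to players who cooperate, the same alternative is due to Lee~\cite{Lee}; see also Figalli and Shahgholian~\cite{FigSha} and, for impulse control, Jain~\cite{Jain}. Savin and Yu~\cite{SavinYu} then proved, without any monotonicity formula, that blow-ups at singular points are unique when $F$ is convex with H\"older continuous derivatives. In a zero-sum game, however, $F$ is concave. Solutions are still $C^{1,1}$ by~\cite{FigSha}, so blow-ups exist, but the results above do not apply to them.

We show that for games in high dimension there may be no limiting shape at all. Our main result, Theorem~\ref{thm:main}, is the following. For every $\eta\in(0,1/2)$ and every sufficiently large $n$, there are three positive definite $n\times n$ matrices $a_0,a_1,a_2$ and a $C^{1,1}$ solution of \eqref{eq:obst} on $\R^n$, with $0$ on the free boundary, such that
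\begin{itemize}
\item $u_r$ is a non-constant periodic function of $\log r$, so that the blow-ups at $0$ form a circle, and none of them is homogeneous;
\item some ray from $0$ passes infinitely often between $\{u>0\}$ and the interior of $\{u=0\}$ near $0$;
\item the lower density of $\{u=0\}$ at $0$ is at most $\eta$ and its upper density is at least $1-\eta$.
\end{itemize}
In Theorem~\ref{thm:game} we realize this contact set as the intervention region of a game covered by~\cite{Perninge}. Thus a regularity theory for these games in general dimension cannot be obtained by adding further cones to Caffarelli's list. We note three limitations: the dimension is not explicit, the terminal reward of the game is $u$ itself, and we do not claim that the spiral is stable under perturbations of the data.

Spiralling interfaces are known in other settings. Blank~\cite{Blank} produced them in the obstacle problem from a right-hand side that is not Dini continuous, Allen and Kriventsov~\cite{AK} for a pair of harmonic functions with disjoint supports, and Terracini, Verzini and Zilio~\cite{TVZ} for systems with asymmetric competition. We know of no earlier example for \eqref{eq:obst} with constant coefficients. Anomalous \emph{homogeneous} solutions of equations without obstacle were found by Nadirashvili and Vl\u adu\c t~\cite{NV} for non-convex operators, and by Fern\'andez-Real~\cite{FR}, with degree between two and three, for Bellman operators.

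Our construction uses the dimension as a large parameter. We take $x\in\R^{6\times m}$. On functions of $xx^\top$, our three operators are transport operators with a viscosity of order $1/m$, and functions of the form $(\min_j\Tr[P_jxx^\top])^+$ solve the limit problem. Under the $j$th control, the state only rarely comes to a point where one of the players acts, and it then does so near one of three \emph{exit points}. Unless the effects of these rare events cancel, they force $P_j$ to drift, exponentially slowly, as a function of $\log|x|$. We find a Hopf bifurcation in this finite-dimensional drift and use it to make the drift a pure rotation. The notion of exit points comes from Freidlin and Wentzell~\cite{FW}, and weighing them through a solvability condition goes back to Matkowsky and Schuss~\cite{MS}. The rotating wave is found as in equivariant bifurcation theory~\cite{GSS}. The use of unbalancing parameters in a Schauder argument is borrowed from gluing constructions such as that of Kapouleas~\cite{Kap}.

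Section~\ref{sec:prel} contains notation and the standard tools we need. In Section~\ref{sec:balance} we solve the finite-dimensional problem. In Section~\ref{sec:aux} we solve a version of \eqref{eq:obst} with an auxiliary stabilizing term, and in Section~\ref{sec:remove} we show that this term vanishes. The main theorems are stated and proved in Section~\ref{sec:main}.

% ----------------------------------------------------------------
\section{Preliminaries\label{sec:prel}}

Until Theorem~\ref{thm:main}, $m$ is a large integer, $n=6m$ and $\R^n=\R^{6\times m}$. Our notation is as follows.
\begin{itemize}
\item $\ip PQ:=\Tr[P^\top Q]$, and $|\cdot|$ is the corresponding norm. Positive constants $c,C$ may change from line to line. They do not depend on $m$ or on the parameters $\theta,\omega,\varepsilon$ introduced below.
\item We view $\R^6=\R^3\otimes\R^2$ as the space of triples $(x_0,x_1,x_2)$ of plane vectors. The matrix $S_{ij}$ swaps $x_i$ and $x_j$, with $S_{00}:=I$, and $R_\phi$ rotates all three vectors by the angle $\phi$. These act on $\R^{6\times m}$ from the left, and $O(m)$ acts from the right. A function is \emph{invariant} if it is preserved by $O(m)$ and all $S_{ij}$.
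\item A symmetric $6\times6$ matrix $P$ is \emph{even} if it commutes with $S_{12}$, and we then set $P_j:=S_{0j}PS_{0j}$ for $j=0,1,2$. The even part of $Q$ is $\overline Q:=(Q+S_{12}QS_{12})/2$. We write $\dot P,\ddot P$ for the first two derivatives of $R_\phi^\top PR_\phi$ at $\phi=0$.
\item Given an even, positive definite $A=a\otimes I_2$, we let $L_ju:=\frac1{2m}\Tr[(A_j\otimes I_m)D^2u]$. These operators commute with $R_\phi$ and $O(m)$, and the $S_{ij}$ permute them.
\end{itemize}
An $O(m)$-invariant function can be written $u(x)=U(Y)$ with $Y=xx^\top$, and $U$ is as smooth as $u$ on $\{Y>0\}$. By the chain rule,
\begin{align}\label{eq:reduced}
 L_ju=\ip{A_j}{DU}+\tfrac1m\mcQ_jU,
\end{align}
where $\mcQ_j$ is the second order operator, without lower order terms, whose symbol is $E\mapsto2\Tr[A_jEYE]$. It does not depend on $m$ and is elliptic on $\{Y>0\}$.

\subsection{Elliptic estimates}
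Besides interior estimates for linear equations~\cite{GT}, we use three known results.
\begin{enumerate}[(E1)]
\item Let $\mathcal A_j$ be finitely many uniformly elliptic linear operators on a ball $B_1$. If their coefficients and the functions $f_j$ are bounded and Lipschitz, then a solution of $\min_j\{\mathcal A_jv+f_j\}=0$ is bounded in $C^{2,\alpha}(B_{1/2})$ in terms of these data, the dimension and $\sup|v|$; see \cite{Saf} and \cite[Ch.~8]{CC}.
\item Let $\mathcal A_j$ be finitely many smooth elliptic operators on a sphere, with negative zero order coefficients. For continuous $f$, the equation $\min_j\mathcal A_jv=f$ has a unique solution. It satisfies $\|v\|_{W^{2,p}}\le C_p\sup|f|$ for all $p<\infty$ and is $C^{2,\alpha}$ if $f$ is Lipschitz. Comparison holds for sub- and supersolutions in $W^{2,p}$ with $p$ large; see \cite[Ch.~7]{CC} and \cite{CCKS}.
\item Let $F$ be uniformly elliptic and convex or concave, with $F(0)=0$. Then every $W^{2,n}(B_1)$ solution of $u\ge0$, $F(D^2u)=\ett_{[u>0]}$ has a bounded Hessian on $B_{1/2}$; see \cite[Theorem~1.2]{FigSha}.
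\end{enumerate}

\subsection{Spiral functions}
\begin{defn}
For $|\omega|\le1$, a function $u$ is an \emph{$\omega$-spiral} if $u(rR_{\omega\log r}\,x)=r^2u(x)$ for all $x$ and all $r>0$.
\end{defn}
Any function on one of the hypersurfaces
\[
 \bbS:=\{|x|=1\},\qquad \Sigma:=\{|A^{-1/2}x|^2=6\}
\]
extends uniquely to an $\omega$-spiral $u$, and $L_ju$ is then constant along the curves $r\mapsto rR_{\omega\log r}x$. Hence $L_j$ induces an elliptic operator $\mcL_j^\omega$ on $\bbS$, with zero order coefficient $\Tr A$. Almost everywhere,
\begin{align}\label{eq:twist}
 |\mcL_j^\omega g-\mcL_j^0g|\le m^C|\omega|\,(|\nabla g|+|\nabla^2g|).
\end{align}
For a function $\varphi$ of $g=(g_i)$ we have the chain rule
\begin{align}\label{eq:chain}
 \mcL_j^0\varphi(g)=\sum_i\partial_i\varphi\,\mcL_j^0g_i+\sum_{i,l}\partial_{il}\varphi\,\mcC_j(g_i,g_l)+\Big(\varphi-\sum_ig_i\partial_i\varphi\Big)\Tr A,
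\end{align}
where the bilinear form $\mcC_j$ satisfies $c|\nabla g|^2\le m\,\mcC_j(g,g)\le C|\nabla g|^2$.

On $\Sigma$ we only consider $L_0$, and we always use the \emph{normalized coordinates} $A^{-1/2}x$. A quadratic form $P$ then becomes $A^{1/2}PA^{1/2}$, a Gram matrix $B$ becomes $A^{-1/2}BA^{-1/2}$, and $A$ becomes $I$. We keep the same letters. In polar coordinates, the operator induced by $L_0$ on $\Sigma$ is
\begin{align}\label{eq:polar}
 \mcL^\omega=1+\tfrac1{2n}\big(\Delta_S+\omega^2\partial_\phi^2-(n+2)\omega\partial_\phi\big),
\end{align}
where $\Delta_S$ is the angular Laplacian and $\partial_\phi$ is the derivative along $R_\phi$. We let $\Prob$ and $\E$ refer to the uniform probability on $\Sigma$. The adjoint of $\mcL^\omega$ is then $\mcL^{-\omega}$.

The operator $\mcL^\omega$ preserves the spherical harmonics of each degree $l$. On these, $\Delta_S=-l(l+n-2)$ and $\partial_\phi$ is skew with norm at most $l$. For $l\ne2$ the eigenvalues of $\mcL^\omega$ thus have modulus at least $1/2$. Let $\Pi$ be the projection onto degree two, and let $\mcG^\omega$ be the inverse of $\mcL^\omega$ on the other degrees, extended by zero. Then
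\[
 \mcL^\omega\mcG^\omega=1-\Pi,\qquad\|\mcG^\omega\|_{L^2\to L^2}\le2.
\]
We write $G:=xx^\top$ for $x\in\Sigma$. The $O(m)$-invariant harmonics of degree two are the functions $\ip EG$ with $\Tr E=0$, and $\E[\ip EG^2]=12|E|^2/(n+2)$. For $O(m)$-invariant $f$ this gives
\begin{align}\label{eq:proj}
 \Pi f=\tfrac{n+2}{12}\big\langle\E[(G-I)f],G\big\rangle.
\end{align}

\subsection{Exit points}
The matrix $G$ takes values in $\mcK:=\{G\ge0:\Tr G=6\}$. It is a Wishart matrix normalized by its trace, so its density on $\mcK$ is proportional to $e^{-(m-7)J}$ (see \cite[Theorem~3.2.1]{Muirhead}), where
\[
 J(G):=-\tfrac12\log\det G.
\]
The function $J$ is strictly convex with minimum $J(I)=0$, and $\int_\mcK e^{-(m-7)J}$ lies between $m^{-C}$ and $C$.

\begin{defn}
A symmetric matrix $Q\neq0$ has the \emph{exit point} $B$, with \emph{multiplier} $\tau>0$, if $B^{-1}=A^{-1}+\tau Q>0$ and $\ip QB=0$.
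\end{defn}

\begin{lem}\label{lem:exit}
Let $Q$ have the exit point $B$ with multiplier $\tau$. In normalized coordinates:
\begin{enumerate}[a)]
\item $\Tr Q=\tau\Tr[QBQ]>0$, and $B$ is the unique minimizer of $J$ on $\{G\in\mcK:\ip QG\le0\}$.
\item Suppose that $Q^m\to Q$ as $m\to\infty$, and set $\xi:=m\ip{Q^m}G$ and $\pi:=\Prob[\xi\le0]$. Then $m^{-1}\log\pi\to-J(B)$. For each $t\in\R$, the law of $G$ given $\xi\le t$ converges to the point mass at $B$, and $\Prob[\xi\le t]/\pi\to e^{\tau t/2}$.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} We have $B+\tau QB=I$. Taking the trace gives $B\in\mcK$, and multiplying by $Q$ before taking the trace gives the identity in a). For $G\in\mcK\setminus\{B\}$, strict convexity gives
\[
J(G)>J(B)-\tfrac12\ip{B^{-1}}{G-B}=J(B)-\tfrac\tau2\ip QG.
\]
This proves a), and the first two claims in b) follow by Laplace's method. For the last claim, translate $G$ by $tE^m/m$, where $E^m$ is bounded, $\Tr E^m=0$ and $\ip{Q^m}{E^m}=1$. This adds $t$ to $\xi$. As $m\to\infty$ and $G\to B$, it multiplies the density by $\exp(t\ip{B^{-1}}{E^m}/2)+o(1)\to e^{\tau t/2}$.\qed

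% ----------------------------------------------------------------
\section{A rotating balance of exit points\label{sec:balance}}

For even $P$ we set $Q_0:=P$, $Q_1:=P_1-P$ and $Q_2:=P_2-P$. The set where all $\ip{Q_i}{xx^\top}$ are positive will approximate the region where control $0$ is used. The impulse player acts at face $0$ of this set, and the opponent switches at faces $1$ and $2$.

\begin{prop}\label{prop:balance}
Let $\Theta$ be the set of pairs $\theta=(\theta_0,\theta_1)$ of a real number and an even trace-free matrix with $|\theta_0|,|\theta_1|\le r_0$. For small $r_0>0$ there are an even $A=a\otimes I_2>0$, an even $P$, and numbers $\Lambda>0$ and $\nu\ne0$, all continuous in $\theta\in\Theta$, such that:
\begin{enumerate}[a)]
\item $\ip AP=1$, and every convex combination of $P_0,P_1,P_2$ is invertible.
\item Each $Q_i$ has an exit point $B_i$, continuous in $\theta$, and $\ip{Q_l}{B_i}>0$ for $l\ne i$.
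\item In normalized coordinates,
\begin{align}\label{eq:balance}
 J(B_1)-J(B_0)=\theta_0,\qquad (I-B_0)-\Lambda(I-\overline{B_1})+\nu\dot P=\theta_1.
\end{align}
\item There is a $Y_*>0$, independent of $\theta$, with $\min_j\ip{P_j}{Y_*}>0>\ip P{R_{\pi/2}Y_*R_{\pi/2}^\top}$.
\end{enumerate}
\end{prop}

Note that $B_2=S_{12}B_1S_{12}$. We prepare for the proof with two lemmas, and for now drop the normalization $\ip AP=1$. Put $\mcN(Q):=Q(I+AQ)^{-1}$. For $B=(A^{-1}+Q)^{-1}$ we have
\begin{align}\label{eq:N}
 A-B=A\mcN(Q)A,\qquad\ip QB=\ip A{\mcN(Q)}.
\end{align}
We look for zeros of $\Phi=(\Phi_1,\Phi_2,\Phi_3)$, where
\begin{gather*}
 \Phi_1:=\mcN(P)-\Lambda\overline{\mcN(\kappa Q_1)}+\nu\dot P,\qquad \Phi_2:=\ip A{\mcN(\kappa Q_1)},\\
 \Phi_3:=\tfrac12\log\det(I+\kappa AQ_1)-\tfrac12\log\det(I+AP).
\end{gather*}
Since $\ip A{\dot P}=0$, we have
\begin{align}\label{eq:trace}
 \ip A{\mcN(P)}=\ip A{\Phi_1}+\Lambda\Phi_2.
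\end{align}
The map $\Phi$ also makes sense for singular $A$, and that is where we start. On $\R^3$ we use the coordinates
\[
 y_1:=\tfrac12(x_1+x_2)-x_0,\qquad y_2:=\tfrac12(x_1+x_2)+x_0,\qquad y_3:=\tfrac12(x_1-x_2),
\]
and we let the covariance $a$ be $\diag(1,d_2,d_3)$ in these coordinates. The swap $S_{12}$ changes the sign of $y_3$, and $S_{01}$ is the map $y\mapsto y+\frac12(y_1+y_3)(-3,1,-1)$. We identify $X\in\R^4$ with the even form $X_1y_1^2+2X_2y_1y_2+X_3y_2^2+X_4y_3^2$. Then
\begin{align}\label{eq:diff}
 X\circ S_{01}-X=(y_1+y_3)\big(\alpha y_1+\beta y_2+(\beta-3\alpha)y_3\big),
\end{align}
where $\alpha:=\frac14(-3X_1-2X_2+X_3+X_4)$ and $\beta:=X_3-3X_2$. Every even $6\times6$ matrix has a unique decomposition
\begin{align}\label{eq:decomp}
 P=X\otimes I_2+Z\,(y_1\wedge y_2)\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}+\operatorname{Re}\left[W\otimes\begin{pmatrix}1&i\\i&-1\end{pmatrix}\right]
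\end{align}
with $X\in\R^4$, $Z\in\R$ and $W\in\mathbb C^4$. Passing to $R_\phi^\top PR_\phi$ fixes $X$ and $Z$ and multiplies $W$ by $e^{2i\phi}$. We denote the corresponding components of $\Phi_1$ by $\Phi_1^X,\Phi_1^Z,\Phi_1^W$, and we set $\Phi':=(\Phi_1^X,\Phi_1^Z,\Phi_2,\Phi_3)$.

\begin{lem}\label{lem:base}
Let $s>3$ and $\kappa:=1/(s-3)$. For every $\nu$, the map $\Phi$ vanishes at
\[
 d_2=d_3=0,\qquad X=X^s:=(0,2s,2s^2,4s-2s^2),\qquad Z=0,\qquad W=0,\qquad\Lambda=2.
\]
At this point:
\begin{enumerate}[a)]
\item every first order variation with $\delta\Phi'=0$ satisfies $3\,\delta d_2=\delta d_3$;
\item the derivative of $\Phi'$ with respect to $(X,Z,\Lambda,d_2)$ is invertible;
\item the derivative of $\Phi_1^W$ with respect to $W$ is $M_s+2i\nu$, where
\begin{align}\label{eq:M}
 M_sX:=\begin{pmatrix}X_1-2\kappa\alpha\\ X_2-2sX_1-\kappa(\beta-2s\alpha)\\ X_3-4sX_2+4s^2X_1+2\kappa s(\beta-s\alpha)\\ X_4+2\kappa(s-1)(\beta-(s+3)\alpha)\end{pmatrix}.
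\end{align}
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} We suppress the factor $I_2$. By \eqref{eq:diff}, $\kappa Q_1=2s(y_1+y_3)(y_2+y_3)$. For both $Q=P$ and $Q=\kappa Q_1$ we have $AQA=0$. Hence $(AQ)^2=0$, $\Phi_2=\Phi_3=0$ and $\mcN(Q)=Q-QAQ$. The form $QAQ$ equals $4s^2y_2^2$ in the first case and $s^2(y_2+y_3)^2$ in the second. It follows that
\[
 \overline{\mcN(\kappa Q_1)}=(0,s,-s^2,2s-s^2)=\tfrac12\mcN(P),
\]
so $\Phi_1=0$.

Using $AQA=0$ again, we find
\[
 \delta\big(\log\det(I+AQ)-\ip A{\mcN(Q)}\big)=\Tr[\delta(AQ)AQ]=\ip{\delta A}{QAQ}.
\]
If $\delta\Phi'=0$, then this and \eqref{eq:trace} give $4s^2\delta d_2=s^2(\delta d_2+\delta d_3)$, which is a).

For fixed $A$ we have $\delta\mcN(Q)=(I+QA)^{-1}\delta Q(I+AQ)^{-1}$. Thus $\delta\mcN(Q)$ is obtained from $\delta Q$ by the substitution $y_1\mapsto y_1-2sy_2$ when $Q=P$, and by $y_1\mapsto y_1-s(y_2+y_3)$ when $Q=\kappa Q_1$. The second substitution turns \eqref{eq:diff} into
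\[
 \big(y_1-sy_2+(1-s)y_3\big)\big(\alpha y_1+(\beta-s\alpha)y_2+(\beta-(s+3)\alpha)y_3\big).
\]
Taking the even part, we see that the derivative of $\mcN(P)-2\overline{\mcN(\kappa Q_1)}$ acts as $M_s$ on the components $X$ and $W$. This proves c). For $y_1\wedge y_2$, the analogue of \eqref{eq:diff} is $-\frac12(y_1+y_3)\wedge(y_1+3y_2)$, and after the substitution its even part is $-\frac32y_1\wedge y_2$. The derivative therefore multiplies $Z$ by $1+3\kappa\ne0$.

To prove b), take an element of the kernel. Then $\delta Z=0$, and $\delta d_2=0$ by a). Consequently $\delta\ip A{\mcN(Q)}=\ip A{\delta Q}$, and \eqref{eq:trace} shows that the variation of $X$, which we also call $X$, has $X_1=\alpha=0$. The equation $M_sX=\delta\Lambda\,(0,s,-s^2,2s-s^2)$ now reads
\begin{gather*}
 X_2-\kappa\beta=s\,\delta\Lambda,\qquad(3-4s)X_2+(3s-3)\kappa\beta=-s^2\delta\Lambda,\\
 -X_2+(s+1)\kappa\beta=(2s-s^2)\delta\Lambda.
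\end{gather*}
The first and third equations give $\kappa\beta=(3-s)\delta\Lambda$ and $X_2=3\,\delta\Lambda$. The second then gives $2s^2\delta\Lambda=0$. So the kernel is trivial, and both spaces have dimension seven.\qed

\begin{lem}\label{lem:hopf}
There are $s\in(6,8)$, $\nu>0$ and $W\ne0$ at which the map $(s,\nu,W)\mapsto(M_s+2i\nu)W\in\mathbb C^4$ vanishes and has a surjective derivative.
\end{lem}

\noindent\emph{Proof.} Let $k:=s-3$. Expanding the determinant of \eqref{eq:M} gives
\[
 k^2\det(M_s+\lambda)=k^2\lambda^4-k(s^2-4s+6)\lambda^3+k(s^2+3s-3)\lambda^2-s^2(5s-1)\lambda+s^2(s-1).
\]
Put $\lambda=2i\nu$ with $\nu>0$, and $z:=4k\nu^2$. The imaginary part has a simple zero, as a function of $\nu$, at
\[
 z=\frac{s^2(5s-1)}{s^2-4s+6}=5s+19+\frac{46s-114}{s^2-4s+6}.
\]
Along this curve, the real part divided by $z$ equals
\[
 z+\frac{(s-1)(s^2-4s+6)}{5s-1}-(s^2+3s-3).
\]
This is $58+\frac{90}{29}-51>0$ at $s=6$ and $\frac{1248}{19}+\frac{266}{39}-85<0$ at $s=8$. On $[6,8]$ the derivatives of its three terms are at most $5$, $5$ and $-15$. Hence $(s,\nu)\mapsto\det(M_s+2i\nu)\in\mathbb C$ has a zero at which its derivative is invertible.

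At this zero the adjugate matrix is non-zero, so it has the form $W\tilde W^\top$, where $W$ and $\tilde W$ span the right and left kernels. The derivative of the determinant is $\tilde W^\top\delta(M_s+2i\nu)W$. Variations of $(s,\nu)$ thus cover the cokernel of $M_s+2i\nu$, and variations of $W$ cover its range.\qed\\

\noindent\emph{Proof of Proposition~\ref{prop:balance}.} If $W=0$, then $P$ commutes with $R_\phi$ and $\Phi_1^W=0$. Writing $W=\varsigma W'$ with $\varsigma\in\R$, we therefore have $\Phi_1^W=\varsigma\Phi''$ with $\Phi''$ smooth. Consider the system $(\Phi',\Phi'')=0$, with $\kappa=1/(s-3)$, unknowns $(X,Z,\Lambda,d_2,s,\nu,W')$ and parameters $(d_3,\varsigma)$.

The two lemmas give a solution for $d_3=\varsigma=0$, and the derivative in the unknowns is onto there. Indeed, $(X,Z,\Lambda,d_2)$ move $\Phi'$ freely, while moving $(s,\nu,W')$ with $X=X^s$ keeps $\Phi'=0$ and moves $\Phi''$ freely. The implicit function theorem gives solutions depending smoothly on $(d_3,\varsigma)$, and $d_2=d_3/3+o(d_3)$ when $\varsigma=0$. We first fix a small $d_3>0$ and then a small $\varsigma\neq0$. This gives a zero of $\Phi$ with $A>0$ and $W\neq0$ at which $\Phi$ is a submersion.

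The map $(A^{1/2}\Phi_1A^{1/2},\Phi_2,\Phi_3)$, written in the original coordinates, is also a submersion there. We define our family by evaluating a smooth local right inverse at $(\theta_1,0,\theta_0)$. The matrices $AP$ and $\kappa AQ_1$ are close to nilpotent ones, so $A^{-1}+P$ and $A^{-1}+\kappa Q_1$ are positive definite. By \eqref{eq:N} and \eqref{eq:trace}, their inverses are exit points $B_0$ and $B_1$, and c) holds. By Lemma~\ref{lem:exit} we have $\ip AP>0$. We divide $P$ and multiply $\nu$ by this number, which changes neither the exit points nor c).

The remaining claims are open conditions, so it suffices to check them at $\theta=0$. We have
\[
X^s=2s\Big(\sum_ix_i^2+s\sum_{i<l}x_ix_l+(s-3)x_0^2\Big).
\]
The convex combination of its three images with weights $\lambda_j$ has determinant
\[
 (2s)^3\Big(s-2+(s-3)^2\sum_{i<l}\lambda_i\lambda_l+(s-3)^3\lambda_0\lambda_1\lambda_2\Big)>0,
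\]
and a) follows by continuity. Since $P_1\ne P_2$ we have $B_1\ne B_2$, and since $B_0$ is even all three exit points are distinct. They have the same value of $J$, so b) follows from the uniqueness in Lemma~\ref{lem:exit}.a.

This proof of b) also applies when $\varsigma=0$, in which case $B_0$ commutes with $R_\phi$. For small $\varsigma\ne0$ we add a small multiple of $A$ to that matrix. This gives a $Y_0>0$ that commutes with $R_\phi$ and satisfies $\ip P{Y_0}=0<\ip{P_j}{Y_0}$ for $j=1,2$. Since $W\ne0$, we have $P':=R_{\pi/2}^\top PR_{\pi/2}\ne P$. For $Y_*:=Y_0+t(P-P')$ we get $\ip P{Y_*}=\frac t2|P-P'|^2=-\ip{P'}{Y_*}$, and a small $t>0$ gives d).\qed

% ----------------------------------------------------------------
\section{An auxiliary problem on the sphere\label{sec:aux}}

From now on $(A,P,\Lambda,\nu)$ is the family of Proposition~\ref{prop:balance}. We set
\[
 p_j:=\ip{P_j}{xx^\top}\ \text{ on }\bbS,\qquad q_i:=\ip{Q_i}G\ \text{ on }\Sigma.
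\]
By symmetry and Lemma~\ref{lem:exit}.a,
\begin{align}\label{eq:gap}
 \mcL_j^0p_j=1,\qquad\mcL_l^0p_j=1+\ip A{Q_1}\ge1+c\quad(l\ne j).
\end{align}

At $\theta=0$ the three numbers $J(B_i)$ are equal, and we call their common value $6b$. Then $q_i>0$ on $\{J\le6b\}\setminus\{B_i\}$. All cut-off functions below are smooth with values in $[0,1]$, and they are fixed functions of $G$ in normalized coordinates.

Let $\chi$ and $\tilde\chi$ be functions of $J$ that equal one on $\{J\le b\}$ and $\{J\le4b\}$, and are supported in $\{J<2b\}$ and $\{J<5b\}$, respectively. We extend $\chi$ to be homogeneous of degree zero and put $\chi_j(x):=\chi(S_{0j}x)$. Then
\begin{align}\label{eq:core}
 p_j\ge c\quad\text{and}\quad p_l\ge p_j+c\ \ (l\neq j)\qquad\text{on }\bbS\cap\supp\chi_j.
\end{align}
Next we choose $\zeta_0,\zeta_1,\zeta_2$ with small disjoint supports in the interior of $\mcK$, where $\zeta_2$ is the image of $\zeta_1$ under $S_{12}$, and a number $b'\in(0,b)$, such that:
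\begin{itemize}
\item $\zeta_i=1$ near $B_i$, and $|J(B_i)-6b|<b'$;
\item on $\supp\zeta_i$, the functions $\tilde\chi,\chi_0,\chi_1,\chi_2$ vanish and $q_l>0$ for $l\ne i$; if $i\ne0$, then also $q_0+q_i>0$ there;
\item $\min_lq_l>0$ on $\{J\le6b+4b'\}\cap\supp(1-\sum_i\zeta_i)$.
\end{itemize}
After decreasing $r_0$, all of this holds uniformly in $\theta\in\Theta$. Finally, we assume throughout that
\[
 |\omega|\le e^{-4bm},\qquad\delta:=m^{-2},\qquad0<\varepsilon\le\delta^2.
\]

\subsection{A corrector}
Let $u$ be a continuous invariant $\omega$-spiral with $|u|\le C$ on $\Sigma$. We define the distribution $f$ and the function $z$ on $\Sigma$ by
\begin{align}\label{eq:f}
 f:=(1-\tilde\chi)(\mcL^\omega u-1),\qquad z:=\mcG^\omega f.
\end{align}
We let $\hat u$ be the $\omega$-spiral that equals $q_0+z$ on $\Sigma$, and put $\hat u_j(x):=\hat u(S_{0j}x)$.

\begin{lem}\label{lem:corr}
For large $m$, the function $z$ is smooth on $\{J<4b\}$ and $|z|+|D_Gz|\le e^{-bm/2}$ on $\{J\le2b\}$. In particular, $|\hat u_j-p_j|\le\delta^2$ on $\bbS\cap\supp\chi_j$.
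\end{lem}

\noindent\emph{Proof.} Let $\Xi$ be the image under $\mcG^{-\omega}$ or $\Pi$ of a unit vector in $L^2(\Prob)$. Then $\Xi$ and $\mcL^{-\omega}\Xi$ are bounded in $L^2$. By \eqref{eq:polar},
\[
 \tfrac1{2n}\E\big[|\nabla_S\Xi|^2+\omega^2(\partial_\phi\Xi)^2\big]=\E[\Xi(\Xi-\mcL^{-\omega}\Xi)]\le C.
\]
Hence $\mcL^{-\omega}((1-\tilde\chi)\Xi)$ is bounded in $L^2$, and it is supported in $\{J\ge4b\}$. By duality,
\[
 \|z\|_{L^2}+\|\Pi f\|_{L^2}\le C\,\Prob[J\ge4b]^{1/2}\le m^Ce^{-2bm}.
\]
Consider a ball of radius $1/m$ in $\mcK$ with centre in $\{J\le2b\}$. The density of $G$ is at least $ce^{-2bm}$ on this ball, so the Lebesgue $L^2$ norms of $z$ and $\Pi f$ there are at most $m^Ce^{-bm}$. On the ball we have $\mcL^0\Pi f=0$ and $\mcL^\omega z=-\Pi f$. By \eqref{eq:reduced} and \eqref{eq:polar}, a dilation by $m$ turns $m^{-1}\mcL^0$ and $m^{-1}\mcL^\omega$ into uniformly elliptic operators with uniformly smooth coefficients, in a fixed dimension. Interior estimates, applied first to $\Pi f$ and then to $z$, give the bound. The last claim follows since $\omega$ is exponentially small and $J$ is invariant under $R_\phi$.\qed

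\subsection{Barriers}
Let $\Psi$ be homogeneous of degree two and equal to $|G-I|^2+\rho$ on $\Sigma$, where $\rho>0$ is so small that $\chi=1$ on $\{|G-I|^2\le3\rho\}$. In normalized coordinates $\Psi=|Y-tI|^2/t+\rho t$ with $t=\Tr Y/6$, so \eqref{eq:reduced} gives $L_0\Psi=\rho-|G-I|^2+O(1/m)$. We put $\Psi_j(x):=\Psi(S_{0j}x)$ and fix $K$ with $K\Psi\ge3\rho$ on $\bbS$ for all $\theta$. For large $m$ we then have
\begin{align}\label{eq:lyap}
 \mcL_j^\omega\Psi_j-K\chi_j\Psi_j\le-\rho\qquad\text{on }\bbS.
\end{align}
With $h_\varepsilon(t):=\min\{t^+/\varepsilon,1\}$, the right-hand side of our auxiliary equation is
\[
 \mcF(x,t):=h_\varepsilon(t)+K\sum_j\chi_j(x)\big(t-\hat u_j(x)\big),\qquad x\in\bbS.
\]
Let $\varphi_N(t):=t+N^{-1}e^{-Nt-1}$ for $t\ge-1/N$, and $\varphi_N(t):=0$ otherwise. This $C^{1,1}$ function is non-decreasing in $t$, non-increasing in $N$, and lies between $t^+$ and $t^++1/N$. For a constant $\gamma\in(0,1)$ we define
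\begin{gather*}
 p_j^\pm:=p_j\pm\delta\Psi_j,\qquad\underline p:=-\frac1{\gamma m}\log\sum_je^{-\gamma mp_j^-},\\
 \underline g:=\varphi_{m/\gamma}(\underline p),\qquad\bar g_j:=\varepsilon+\varphi_{\gamma m}(p_j^+),\qquad\bar g:=\min_j\bar g_j.
\end{gather*}
Then $0\le\underline g\le\bar g$, and both functions are Lipschitz uniformly in $m$.

\begin{lem}\label{lem:barrier}
There is a $\gamma$ such that, for large $m$ and every $l$, we have $\mcL_l^\omega\bar g_l\le\mcF(\cdot,\bar g_l)$ and $\mcL_l^\omega\underline g\ge\mcF(\cdot,\underline g)$ almost everywhere on $\bbS$.
\end{lem}

\noindent\emph{Proof.} On $\{g>-1/N\}$ put $E:=e^{-Ng-1}\in(0,1)$. By \eqref{eq:chain},
\begin{align}\label{eq:phi}
 \mcL_l^0\varphi_N(g)=(1-E)\mcL_l^0g+NE\,\mcC_l(g,g)-N^{-1}E\log E\,\Tr A.
\end{align}
We will also use that $-t\log t\le\sqrt m\,t+e^{-\sqrt m}$ for $t>0$.

Take $g=p_l^+$ and $N=\gamma m$. If $\gamma$ is small and $m$ is large, the last two terms in \eqref{eq:phi} sum to at most $E/2+\delta^2$, while $\mcL_l^0p_l^+\ge1/2$. Together with \eqref{eq:twist} this gives
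\[
 \mcL_l^\omega\bar g_l\le1+\delta\mcL_l^0\Psi_l+C\delta^2.
\]
This bound is trivial where $\bar g_l=\varepsilon$. On the other hand, $\bar g_l\ge\max\{\varepsilon,p_l^+\}$, so \eqref{eq:core} and Lemma~\ref{lem:corr} give $\mcF(\cdot,\bar g_l)\ge1+\delta K\chi_l\Psi_l-C\delta^2$. The first inequality now follows from \eqref{eq:lyap}.

For the second, let $\lambda_j:=e^{\gamma m(\underline p-p_j^-)}$, so that $\sum_j\lambda_j=1$. The second order term in \eqref{eq:chain} for $\underline p$ is $-\gamma m$ times a variance with respect to the weights $\lambda_j$. This variance is at most
\[
\sum_j\lambda_j\mcC_l(p_j^--p_l^-,p_j^--p_l^-)\le C(1-\lambda_l)/m.
\]
Using also $-\lambda_l\log\lambda_l\le1-\lambda_l$ and \eqref{eq:gap}, we get for small $\gamma$ and large $m$ that
\[
 \mcL_l^0\underline p\ge\sum_j\lambda_j\mcL_l^0p_j^--C\gamma(1-\lambda_l)+\frac{\Tr A}{\gamma m}\sum_j\lambda_j\log\lambda_j\ge1-\delta\mcL_l^0\Psi_l-\delta^2.
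\]
Moreover, $\nabla\underline p=2\sum_j\lambda_j(P_jx-p_jx)+O(\delta)$ and $\sum_j\lambda_jp_j=\underline p+o(1)$. By Proposition~\ref{prop:balance}.a there is thus a $c$, independent of $\gamma$, with $|\nabla\underline p|\ge c$ on $\{|\underline p|\le c\}$ for large $m$.

Now apply \eqref{eq:phi} with $g=\underline p$ and $N=m/\gamma$. On $\{|\underline p|\le c\}$ we have $N\mcC_l(g,g)\ge2$ if $\gamma$ is small. On $\{\underline p>c\}$, the factor $E$ is exponentially small. In both cases,
\[
 \mcL_l^\omega\underline g\ge1-\delta\mcL_l^0\Psi_l-C\delta^2\qquad\text{on }\{\underline g>0\}.
\]
On $\supp\chi_j$ we have $\underline g-\hat u_j\le-\delta\Psi_j+2\delta^2\le0$. Therefore $\mcF(\cdot,\underline g)\le1-\delta K\chi_l\Psi_l+C\delta^2$, and \eqref{eq:lyap} gives the second inequality on $\{\underline g>0\}$. On $\{\underline g=0\}$ both of its sides vanish almost everywhere.\qed

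\subsection{A fixed point}
We fix $\gamma$ as in Lemma~\ref{lem:barrier}. For $f$ as in \eqref{eq:f} we define, in normalized coordinates,
\[
 \mu_0:=-\E[\zeta_0f],\qquad\mu_1:=\E[(\zeta_1+\zeta_2)f],\qquad\mcE:=\E[(G-I)f]+\frac\omega m\Big(\dot P-\frac\omega{n+2}\ddot P\Big).
\]
The matrix $\mcE$ is even and trace-free. By \eqref{eq:polar} and \eqref{eq:proj},
\begin{align}\label{eq:uhat}
 \mcL^\omega\hat u=1+f-\tfrac{n+2}{12}\ip\mcE G.
\end{align}
We write $\pr$ for the nearest point projection onto the admissible interval or ball of $\theta_0$, $\theta_1$ or $\omega$.

\begin{prop}\label{prop:fix}
For large $m$ and each $\varepsilon\in(0,\delta^2]$ there are admissible $\theta$ and $\omega$, and an invariant $\omega$-spiral $u$ of class $C^{2,\alpha}$ away from $0$, such that
\begin{align}\label{eq:aux}
 \underline g\le u\le\bar g\quad\text{and}\quad\min_j\mcL_j^\omega u=\mcF(\cdot,u)\qquad\text{on }\bbS,
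\end{align}
and
\begin{align}\label{eq:fix}
 \theta_0=\pr(\theta_0+\mu_1-\Lambda\mu_0),\qquad\theta_1=\pr(\theta_1-\mcE),\qquad\omega=\pr(m\nu\mu_0).
\end{align}
Here $\mcF,\mu_0,\mu_1$ and $\mcE$ are computed from $u$.
\end{prop}

\noindent\emph{Proof.} Fix $M>1/\varepsilon+K+\max_\Theta\Tr A$. Given $\theta$, $\omega$ and an invariant $v\in C(\bbS)$, let $\tilde v:=\min\{\max\{v,\underline g\},\bar g\}$. Compute $\mcF,\mu_0,\mu_1,\mcE$ from the $\omega$-spiral extension of $\tilde v$. By (E2) there is a unique, and hence invariant, solution $g$ of
\[
 \min_j\mcL_j^\omega g-Mg=\mcF(\cdot,\tilde v)-M\tilde v.
\]
Since $\mcF(x,t)-Mt$ decreases in $t$, Lemma~\ref{lem:barrier} and comparison give $\underline g\le g\le\bar g$.

We send $(\theta,\omega,v)$ to the right-hand sides in \eqref{eq:fix} together with $g$. For fixed $m$ and $\varepsilon$, the range of this map is relatively compact by the $W^{2,p}$ bound. The map is also continuous. Indeed, $f\in H^{-2}$ and $z\in L^2$ depend continuously on the data. So does $z$ in the uniform norm on $\supp\chi$, by Lemma~\ref{lem:corr}, and so does $g$, by compactness and uniqueness. Schauder's theorem gives a fixed point, at which $v=\tilde v=g$. The right-hand side is then Lipschitz, so $g\in C^{2,\alpha}$.\qed

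% ----------------------------------------------------------------
\section{Removing the auxiliary term\label{sec:remove}}

In this section $(\theta,\omega,u)$ is any triple given by Proposition~\ref{prop:fix}. Near $\Sigma$ we set
\[
 w:=m\big(u-\ip P{xx^\top}\big),\qquad\xi_i:=m\ip{Q_i}{xx^\top},\qquad\xi_*:=\min_i\xi_i.
\]
Passing from $\bbS$ to a neighbourhood of $\Sigma$ involves a bounded dilation and an exponentially small rotation. The formulas for $\underline g$ and $\bar g$ therefore give
\begin{align}
 |w|&\le C(e^{-c\xi_*}+1/m)&&\text{on }\{\xi_*\ge0\},\label{eq:w1}\\
 w&\ge ce^{-C\xi_0}-C/m&&\text{on }\supp\zeta_0\cap\{\xi_0\ge0\},\label{eq:w2}\\
 |w+\min\{\xi_0,0\}|&\le C&&\text{on }\supp\zeta_0,\label{eq:w3}\\
 |w-\min\{\xi_i,0\}|&\le C&&\text{on }\supp\zeta_i,\ i=1,2.\label{eq:w4}
\end{align}
On $\supp\zeta_1$ and $\supp\zeta_2$ the right-hand side of the equation in \eqref{eq:aux} equals one, so $f\ge0$ there.

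\begin{lem}\label{lem:control}
For each compact subset $\mcK'$ of the interior of $\mcK$ there is a $t_0$ such that, for large $m$,
\[
 L_0u=1+K\chi\,(u-\hat u)/|x|^2\quad\text{and}\quad f=0\qquad\text{on }\mcK'\cap\{\xi_*\ge t_0\}.
\]
\end{lem}

\noindent\emph{Proof.} Take $G$ in this set, and regard $w$ as a function of $Y':=m(Y-G)$ on the unit ball of the symmetric $6\times6$ matrices. For large $t_0$ we have $h_\varepsilon(u/|x|^2)=1$ and $\chi_1=\chi_2=0$ on this ball. By \eqref{eq:reduced}, and with derivatives taken in $Y'$, the equation in \eqref{eq:aux} becomes
\[
 \min_j\big\{\mcQ_jw+\ip{A_j}{Dw}+\ip{A_j}P-1\big\}=K\chi\,\big(w/m+\ip PY-\hat u\big)/|x|^2.
\]
By Lemma~\ref{lem:corr}, (E1) applies with constants independent of $m$, and $w$ is bounded in $C^{2,\alpha}$ on the ball of radius $1/2$. By \eqref{eq:w1} and interpolation, $Dw(0)$ and $D^2w(0)$ are as small as we like once $t_0$ and $m$ are large. By \eqref{eq:gap}, the minimum is then attained at $j=0$. Finally, $f=0$ because $(1-\tilde\chi)\chi=0$.\qed\\

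The next lemma shows that $f$ acts as a negative point mass at $B_0$ and as positive point masses at $B_1$ and $B_2$. Near $B_0$ we have no pointwise information on the sign of $f$, so we recover the sign of the mass from the tail of $w$. Let $\pi_i:=\Prob[\xi_i\le0]$, and note that $\pi_1=\pi_2$.

\begin{lem}\label{lem:mass}
Consider any sequence of triples with $m\to\infty$ and $\varepsilon\in(0,\delta^2]$. Along a subsequence, $\theta$ converges and there are $k_0<0<k_1=k_2$ such that, for every smooth $\Xi$ on $\mcK$,
\[
 \E[\zeta_i\Xi f]=\pi_i\big(k_i\Xi(B_i)+o(1)\big),\qquad\E\Big[\Big(1-\sum_i\zeta_i\Big)\Xi f\Big]=o(\pi_0).
\]
\end{lem}

\noindent\emph{Proof.} We may assume that $\theta$ converges. We apply Lemma~\ref{lem:control} with a set $\mcK'$ that contains $\{J\le6b+4b'\}$ and the supports of the $\zeta_i$. Then $(1-\sum_i\zeta_i)f=0$ on $\{J\le6b+4b'\}$. In the second expectation we may therefore insert a cut-off supported in $\{J\ge6b+3b'\}$ and move $\mcL^\omega$ onto the smooth factors. The result is $O(\Prob[J\ge6b+3b'])$, which is $o(\pi_0)$ by Lemma~\ref{lem:exit}.

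Now fix $i$ and drop it from the notation. Let $Q,B,\tau$ denote the limits of $Q_i$, its exit point and its multiplier. By Lemma~\ref{lem:exit} and \eqref{eq:w3}--\eqref{eq:w4}, there is a locally bounded function $\bar w$ on $\R$ such that, along a subsequence,
\begin{align}\label{eq:wbar}
 \pi^{-1}\E[\zeta\,\Xi\,w\,\vartheta(\xi)]\to\Xi(B)\int\bar w(t)\vartheta(t)\,\tfrac\tau2e^{\tau t/2}dt
\end{align}
for all continuous $\Xi$ and all $\vartheta\in C_c(\R)$. The function $\bar w$ inherits the bounds \eqref{eq:w1}--\eqref{eq:w4}.

Let $\vartheta$ be smooth, zero near $+\infty$ and constant near $-\infty$. Where $\vartheta'(\xi)$ or $\vartheta''(\xi)$ is non-zero, we have $q_i=O(1/m)$. Hence \eqref{eq:reduced} gives
\[
 \mcL^0\big(\zeta\Xi\vartheta(\xi)\big)=m\zeta\Xi\big(\vartheta'(\xi)\Tr Q_i+2\vartheta''(\xi)\Tr[Q_iGQ_i]\big)+O(1),
\]
and the remainder is supported in $\supp\zeta\cap\{\xi\le t_1\}$ for some $t_1$. This set has probability $O(\pi)$. Conditionally on it, $w/m$ is bounded and tends to zero in probability, so the remainder contributes $o(\pi)$ when integrated against $w/m$.

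On $\supp\zeta$ we have $f=\mcL^0w/m+(\mcL^\omega-\mcL^0)u$. After integration by parts, the last term contributes $O(m^C|\omega|\pi)=o(\pi)$. Using \eqref{eq:wbar} and $\tau\Tr[QBQ]=\Tr Q$, we conclude that
\begin{align}\label{eq:flux}
 \pi^{-1}\E[\zeta\,\Xi\,\vartheta(\xi)f]\to\Xi(B)\Tr Q\int\bar w\,(e^{\tau t/2}\vartheta')'\,dt.
\end{align}

The left-hand side vanishes if $\vartheta$ is supported in $(t_0,\infty)$. Thus $\bar w=c_1+c_2e^{-\tau t/2}$ on this interval, and $c_1=0$ by \eqref{eq:w1}. If instead $\vartheta=1$ on $(-\infty,t_0+1]$, then $\zeta\vartheta(\xi)f=\zeta f$, and \eqref{eq:flux} gives the first claim with
\[
k=-\tfrac\tau2c_2\Tr Q.
\]
For $i=0$, the bound \eqref{eq:w2} gives $c_2>0$, so $k_0<0$.

For $i=1$ we have $f\ge0$ on $\supp\zeta$. By \eqref{eq:flux}, $(e^{\tau t/2}\bar w')'$ is then a non-negative measure of mass at most $k_1/\Tr Q$. If it were zero, $\bar w$ would have the form $c_1+c_2e^{-\tau t/2}$ on all of $\R$, which contradicts \eqref{eq:w4}. Hence $k_1>0$, and $k_2=k_1$ by symmetry.\qed

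\begin{prop}\label{prop:exact}
For large $m$ and all $\varepsilon\in(0,\delta^2]$, every triple in Proposition~\ref{prop:fix} satisfies $|\omega|\ge e^{-8bm}$ and
\[
 \min_jL_ju=h_\varepsilon(u/|x|^2)\qquad\text{on }\R^n\setminus\{0\}.
\]
\end{prop}

\noindent\emph{Proof.} We first claim that $\mcE=0$ and $|\omega|\ge e^{-8bm}$ for large $m$. If not, there is a sequence of counterexamples with $m\to\infty$, and we pass to the subsequence of Lemma~\ref{lem:mass}. Then
\[
 \mu_0=(|k_0|+o(1))\pi_0,\qquad\mu_1=(2k_1+o(1))\pi_1.
\]
Since $5b<J(B_0)<7b$, Lemma~\ref{lem:exit} shows that eventually $e^{-8bm}<|m\nu\mu_0|<e^{-4bm}$. By \eqref{eq:fix}, $\omega=m\nu\mu_0$.

If $\theta_0=r_0$ infinitely often, then $\mu_1/\mu_0\to0$ along those indices, by \eqref{eq:balance} and Lemma~\ref{lem:exit}. This makes $\mu_1-\Lambda\mu_0$ negative and contradicts \eqref{eq:fix}. The case $\theta_0=-r_0$ is excluded in the same way. So $\theta_0$ is eventually an interior point, and $\mu_1=\Lambda\mu_0$. Lemma~\ref{lem:mass} and \eqref{eq:balance} now give
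\[
 \mcE=\mu_0\big((I-B_0)-\Lambda(I-\overline{B_1})+\nu\dot P+o(1)\big)=\mu_0(\theta_1+o(1)).
\]
If $|\theta_1|=r_0$, then \eqref{eq:fix} requires $\ip\mcE{\theta_1}\le0$, which is impossible for large $m$. So $\theta_1$ is an interior point and $\mcE=0$. This proves the claim.

Since $\mcE=0$, equations \eqref{eq:f} and \eqref{eq:uhat} and Lemma~\ref{lem:control} give, on all of $\Sigma$,
\[
 \mcL^\omega(u-\hat u)=\tilde\chi(\mcL^\omega u-1)=K\chi\,(u-\hat u)/|x|^2.
\]
Equivalently, $(\mcL_0^\omega-K\chi_0)(u-\hat u)=0$ on $\bbS$. By \eqref{eq:lyap}, the quotient $(u-\hat u)/\Psi_0$ has neither a positive maximum nor a negative minimum. Hence $u=\hat u$. By invariance, $u=\hat u_j$ for all $j$, and $\mcF(\cdot,u)=h_\varepsilon(u)$ on $\bbS$.\qed

% ----------------------------------------------------------------
\section{Spiralling intervention regions\label{sec:main}}

\begin{prop}\label{prop:spiral}
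There is a $\phi_0>0$ such that the following holds for all large $m$. There are a $\theta\in\Theta$, an $\omega$ with $0<|\omega|\le e^{-4bm}$, a unit vector $x_*$, and an invariant $\omega$-spiral $u\ge0$ with Lipschitz gradient, such that
\[
 \min_jL_ju=\ett_{[u>0]}\qquad\text{a.e.\ on }\R^{6m}.
\]
For $|\phi|\le\phi_0$ we have $u(R_\phi x_*)>0$, and $u$ vanishes near $R_{\pi/2+\phi}x_*$.
\end{prop}

\noindent\emph{Proof.} Fix $m$ and let $\varepsilon\to0$ in Proposition~\ref{prop:exact}. By (E2), the solutions are bounded in $W^{2,p}(\bbS)$ for every $p$. Along a subsequence, $\theta$ and $\omega$ converge and the solutions converge in $C^1(\bbS)$. The limit $\omega$ is non-zero.

By stability of viscosity solutions, the limit $u\geq0$ satisfies $\min_jL_ju=1$ on $\{u>0\}$. On $\{u=0\}$ we have $D^2u=0$ almost everywhere. The spiral scaling gives $u\in W^{2,p}_{\rm loc}(\R^n)$, and (E3) together with the same scaling shows that $D^2u$ is bounded.

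By \eqref{eq:aux}, $u>0$ on $\bbS\cap\{\min_jp_j>C/m\}$ and $u=0$ on $\bbS\cap\{\min_jp_j<-C/m\}$. Choose $x_*$ with $x_*x_*^\top=Y_*/\Tr Y_*$. The last claim then follows from Proposition~\ref{prop:balance}.d, with $\phi_0$ independent of $m$.\qed

\begin{thm}\label{thm:main}
For every $\eta\in(0,1/2)$ there is an $n_0$ with the following property. For each $n\ge n_0$ there are positive definite $n\times n$ matrices $a_0,a_1,a_2$ and a function $u\ge0$ on $\R^n$, with Lipschitz gradient, such that
\[
 \min_{j=0,1,2}\Tr[a_jD^2u]=\ett_{[u>0]}\quad\text{a.e.},\qquad0\in\partial\{u>0\},
\]
and:
\begin{enumerate}[i)]
\item $u_r=r^{-2}u(r\,\cdot)$ is a non-constant periodic function of $\log r$. The blow-ups of $u$ at $0$ form a circle, and none of them is homogeneous or has a conical contact set.
\item Some ray from $0$ meets both $\{u>0\}$ and the interior of $\{u=0\}$ in every neighbourhood of $0$.
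\item The proportion $\mathsf d(r)$ of the ball $\{|x|<r\}$ on which $u=0$ satisfies
\[
 \liminf_{r\to0}\mathsf d(r)\le\eta,\qquad\limsup_{r\to0}\mathsf d(r)\ge1-\eta.
\]
\end{enumerate}
\end{thm}

\noindent\emph{Proof.} Let $m:=\lfloor n/6\rfloor$ and let $v$ be the function of Proposition~\ref{prop:spiral}. We extend $v$ to be constant in the remaining variables, let $R_\phi$ fix these variables, and complete the matrices $\frac1{2m}A_j\otimes I_m$ by an identity block to matrices $\tilde a_j$. Then
\begin{align}\label{eq:rot}
 v_r=v(R_{-\omega\log r}\,\cdot),\qquad v(-x)=v(x).
\end{align}
For $\varsigma>0$, let $T_\varsigma$ fix $x_*$ and multiply its orthogonal complement by $\varsigma$. The function $u:=v\circ T_\varsigma$ solves the equation with $a_j:=T_\varsigma^{-1}\tilde a_jT_\varsigma^{-1}$, and $u_r=v_r\circ T_\varsigma$ is periodic in $\log r$.

Since $\omega\ne0$, we have $v_r=v$ along one sequence $r\to0$ and $v_r=v\circ R_{\pi/2}$ along another. This gives ii) for the ray through $x_*$, and shows that $0\in\partial\{u>0\}$. By periodicity the blow-ups are exactly the functions $u_r$. By ii), none of their contact sets is a cone. Hence they form a non-trivial periodic orbit of the scaling flow, which proves i).

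For iii), put $t_*:=e^{-\phi_0/|\omega|}$. If $t_*\le|t|\le1$, then \eqref{eq:rot} shows that $v(tx_*)>0$ and that $v$ vanishes near $R_{\pi/2}tx_*$. Also $T_\varsigma x\to(x\cdot x_*)x_*$ as $\varsigma\to0$. Consider the proportion of the unit ball on which
\[
v(T_\varsigma x)>0=v(R_{\pi/2}T_\varsigma x).
\]
By Fatou's lemma, its lower limit as $\varsigma\to0$ is at least the proportion on which $|x\cdot x_*|\ge t_*$, and this is at least $1-C\sqrt n\,t_*$. Since $|\omega|\le e^{-4bm}$, we obtain iii) by taking first $n_0$ large and then $\varsigma$ small.\qed

\begin{rem}
A formula of Weiss type provides a functional $\mathcal W$ such that $r\mapsto\mathcal W(u_r)$ is monotone for every solution with $0$ on the free boundary, and is constant only if $u$ is homogeneous. A monotone periodic function is constant, so no such functional exists for the operators in Theorem~\ref{thm:main}.
\end{rem}

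We finally return to the game, and use the main result of~\cite{Perninge}. Its hypotheses are that the dynamics are Lipschitz, that the rewards and costs are locally Lipschitz with polynomial growth, that $\Gamma$ and $\ell$ are H\"older continuous in time, that $\ell$ is bounded away from zero, that $|\Gamma(t,x,b)|\le\max\{C,|x|\}$, and that an impulse at time $T$ is strictly unprofitable. It states that the upper and lower values then both equal the unique viscosity solution of \eqref{eq:qvi} with polynomial growth.

Let $0<T_0<T$, and let $a_j$ and $u$ be as in Theorem~\ref{thm:main}. Choose $\bar x$ with $u(\bar x)=1$. Choose a smooth function $\varkappa$ on $[0,T]$ that equals one on $[0,T_0]$ and zero near $T$, and a smooth $\ell\ge1$ that equals one on $\supp\varkappa$ and has $\ell(T)>1$. The time dependence after $T_0$ only serves to make an impulse at $T$ strictly unprofitable.

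\begin{thm}\label{thm:game}
Consider the game on $\R^n$ with zero drift, volatility $\varkappa(t)(2a_\alpha)^{1/2}$ where the minimizer chooses $\alpha\in\{0,1,2\}$, running reward $-\varkappa(t)^2$ and terminal reward $u$, in which the maximizer may reset the state to $\bar x$ at the cost $\ell(t)$. This game has the value $V(t,x)=u(x)$. For every $t\le T_0$ its intervention region is $\{u=0\}$, and thus has properties ii) and iii) of Theorem~\ref{thm:main}.
\end{thm}

\noindent\emph{Proof.} The hypotheses of~\cite{Perninge} hold, since $Du$ is Lipschitz, $\Gamma\equiv\bar x$, $\ell\ge1$ and $u\ge0>u(\bar x)-\ell(T)$. For $v(t,x):=u(x)$ we have $\mcM v=1-\ell(t)$, so \eqref{eq:qvi} reads
\[
 \min\Big\{u+\ell(t)-1,\ \varkappa(t)^2\big(1-\min_j\Tr[a_jD^2u]\big)\Big\}=0.
\]
Where $\varkappa(t)=0$, this holds because $u\ge0$ and $\ell\ge1$. Elsewhere $\ell(t)=1$, and it holds because a $C^{1,1}$ solution of \eqref{eq:obst} is a viscosity solution of $\min\{u,1-F(D^2u)\}=0$. By uniqueness $V=v$, and $V-\mcM V=u$ for $t\le T_0$.\qed

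% ----------------------------------------------------------------
\begin{thebibliography}{99}

\bibitem{AK} M.~Allen and D.~Kriventsov. A spiral interface with positive Alt--Caffarelli--Friedman limit at the origin. {\em Anal. PDE}, 13:201--214, 2020.

\bibitem{Azim} P.~Azimzadeh. A zero-sum stochastic differential game with impulses, precommitment, and unrestricted cost functions. {\em Appl. Math. Optim.}, 79:483--514, 2019.

\bibitem{BCP} E.~Bayraktar, A.~Cosso, and H.~Pham. Robust feedback switching control: dynamic programming and viscosity solutions. {\em SIAM J. Control Optim.}, 54:2594--2628, 2016.

\bibitem{BL} A.~Bensoussan and J.-L.~Lions. {\em Impulse Control and Quasi-variational Inequalities}. Gauthier-Villars, 1984.

\bibitem{Blank} I.~Blank. Sharp results for the regularity and stability of the free boundary in the obstacle problem. {\em Indiana Univ. Math. J.}, 50:1077--1112, 2001.

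\bibitem{Caf77} L.~A. Caffarelli. The regularity of free boundaries in higher dimensions. {\em Acta Math.}, 139:155--184, 1977.

\bibitem{Caf98} L.~A. Caffarelli. The obstacle problem revisited. {\em J. Fourier Anal. Appl.}, 4:383--402, 1998.

\bibitem{CC} L.~A. Caffarelli and X.~Cabr\'e. {\em Fully Nonlinear Elliptic Equations}. American Mathematical Society, 1995.

\bibitem{CCKS} L.~A. Caffarelli, M.~G. Crandall, M.~Kocan, and A.~\'Swiech. On viscosity solutions of fully nonlinear equations with measurable ingredients. {\em Comm. Pure Appl. Math.}, 49:365--397, 1996.

\bibitem{Cosso} A.~Cosso. Stochastic differential games involving impulse controls and double-obstacle quasi-variational inequalities. {\em SIAM J. Control Optim.}, 51:2102--2131, 2013.

\bibitem{FR} X.~Fern\'andez-Real. Bellman equations with sub-Lipschitz Hessians. arXiv:2607.11618, 2026.

\bibitem{FigSha} A.~Figalli and H.~Shahgholian. A general class of free boundary problems for fully nonlinear elliptic equations. {\em Arch. Ration. Mech. Anal.}, 213:269--286, 2014.

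\bibitem{FS89} W.~H. Fleming and P.~E. Souganidis. On the existence of value functions of two-player, zero-sum stochastic differential games. {\em Indiana Univ. Math. J.}, 38:293--314, 1989.

\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell. {\em Random Perturbations of Dynamical Systems}. Springer, 3rd edition, 2012.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. {\em Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem{GSS} M.~Golubitsky, I.~Stewart, and D.~G. Schaeffer. {\em Singularities and Groups in Bifurcation Theory, Vol.~II}. Springer, 1988.

\bibitem{Jain} R.~Jain. The fully nonlinear stochastic impulse control problem. arXiv:1510.06394, 2015.

\bibitem{Kap} N.~Kapouleas. Complete constant mean curvature surfaces in Euclidean three-space. {\em Ann. of Math.}, 131:239--330, 1990.

\bibitem{Lee} K.-A. Lee. {\em Obstacle Problems for the Fully Nonlinear Elliptic Operators}. PhD thesis, New York University, 1998.

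\bibitem{MS} B.~J. Matkowsky and Z.~Schuss. The exit problem for randomly perturbed dynamical systems. {\em SIAM J. Appl. Math.}, 33:365--382, 1977.

\bibitem{Monneau} R.~Monneau. On the number of singularities for the obstacle problem in two dimensions. {\em J. Geom. Anal.}, 13:359--389, 2003.

\bibitem{Muirhead} R.~J. Muirhead. {\em Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem{NV} N.~Nadirashvili and S.~Vl\u adu\c t. Nonclassical solutions of fully nonlinear elliptic equations. {\em Geom. Funct. Anal.}, 17:1283--1296, 2007.

\bibitem{Perninge} M.~Perninge. Zero-sum stochastic differential games of impulse versus continuous control by FBSDEs. arXiv:2112.09350, 2021.

\bibitem{Saf} M.~V. Safonov. On the classical solution of nonlinear elliptic equations of second order. {\em Math. USSR-Izv.}, 33:597--612, 1989.

\bibitem{SavinYu} O.~Savin and H.~Yu. Regularity of the singular set in the fully nonlinear obstacle problem. {\em J. Eur. Math. Soc.}, 25:571--610, 2023.

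\bibitem{TVZ} S.~Terracini, G.~Verzini, and A.~Zilio. Spiraling asymptotic profiles of competition-diffusion systems. {\em Comm. Pure Appl. Math.}, 72:2578--2620, 2019.

\bibitem{Weiss} G.~S. Weiss. A homogeneity improvement approach to the obstacle problem. {\em Invent. Math.}, 138:23--50, 1999.

\end{thebibliography}
\end{document}
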